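\documentclass[11pt,oneside]{article}

\usepackage[numbers]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[paper=a4paper, hscale=0.75, vscale=0.79]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\Rs}{R_{\sigma}}
\newcommand{\RM}{R_{\sigma,M}}
\newcommand{\rs}{r_{\sigma}}
\newcommand{\rhat}{\widehat{r}_{\sigma}}
\newcommand{\Ghat}{\widehat{G}}
\newcommand{\Fhat}{\widehat{F}}
\newcommand{\wbar}{\overline{w}_{T}}
\newcommand{\lR}{\lambda_{R}}
\newcommand{\ls}{\lambda_{\sigma}}
\newcommand{\breg}{D_{\Phi}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
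\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\title{\textbf{Spectral risk bounds without smoothing}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the excess spectral risk bound of Holland and Haress for derivative-free mirror descent under unbounded losses. Pairing each random direction with its mirror image reduces the analysis of the search direction to the convexity inequality for three collinear points. This removes the smoothed risk, Stokes' theorem and all smoothness estimates, and a binomial variance replaces uniform concentration. The printed statement needs three small corrections, each of which we show to be necessary. The same argument also lowers the sample complexity of the procedure from $\OO(\epsilon^{-8})$ to $\OO(\epsilon^{-5})$.
\end{abstract}

\tableofcontents

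\section{Introduction}\label{sec:intro}

A learner who is concerned about rare, large losses needs a criterion other than the mean. \emph{Spectral risks} \citep{acerbi} provide one: they average the quantiles of the loss, with more weight on the higher ones. The weight of an observation thus depends on its rank in an unknown distribution, and that distribution moves whenever the decision rule does.

Holland and Haress \citep{hh} proposed to minimize such a risk by mirror descent, using only loss values at randomly perturbed points and an auxiliary sample to estimate ranks. Their main result \citep[Thm.~4]{hh} bounds the expected excess spectral risk for convex losses with finite variance. The proof has seven steps. It replaces the risk by its average over a small ball, differentiates this average using Stokes' theorem, shows that the gradient is Lipschitz, carries out the analysis of mirror descent for smooth objectives, and then transfers the result back to the original risk.

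Here we work with the spectral risk directly. Mirror descent only requires a lower bound on the expected inner product of the search direction with one vector, namely the difference between the iterate and the minimizer. Reflecting the random perturbation along that vector gives this bound in a few lines (Lemma \ref{lem:reflect}). The whole proof consists of two elementary lemmas (section \ref{sec:basic}) and one telescoping sum (appendix \ref{app:main}). It recovers the bound of \citep{hh} with the same constants, for every choice of the perturbation radius and the sample sizes (section \ref{sec:expectation}). The statement printed in \citep{hh} is false if read literally, and Remark \ref{rmk:printed} lists the corrections. Section \ref{sec:faster} records a faster rate, which is not needed for the main result.

\section{Related work}\label{sec:related}

\paragraph{Spectral risks in machine learning}

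The algorithm, the bound, and the device of comparing the search direction with an idealized one are all from \citep{hh}. We know of no other proof of that bound. Later work by Mehta et al.\ \citep{mehta} and by Ge and Jiang \citep{sorel} treats first-order methods for the spectral risk of a fixed data set. It is well known that a sum of sorted convex losses with non-negative, non-decreasing weights is convex; see \citep{mehta}. The idea of viewing a biased mini-batch method as an unbiased method for a convex surrogate, which we use in section \ref{sec:faster}, appears in \citep{kawaguchi,levy,mehta}. In particular, Levy et al.\ \citep[Prop.~1]{levy} bound the surrogate error by the inverse batch size when the quantile function of the loss is Lipschitz. In our setting the Lipschitz condition is on the spectral density instead.

\paragraph{Derivative-free methods}

The one-point spherical estimator goes back to Nemirovski and Yudin \citep{ny} and Flaxman et al.\ \citep{fkm}. Its standard analysis, including the textbook accounts \citep{hazan,lattimore}, uses a smoothed objective and Stokes' theorem. Our descent step is the usual one for non-smooth mirror descent \citep{beck}. Beznosikov et al.\ \citep{beznosikov} and Dvinskikh et al.\ \citep{dvinskikh} apply that step to two-point estimators with inexact function values. Their arguments are the closest to ours, but they too pass through a smoothed objective. Lemma \ref{lem:reflect} is what lets us avoid it. The lemma pairs the endpoints of parallel chords, as in the usual proof of the divergence theorem, but then compares two slopes instead of integrating along the chord. We have not seen this argument elsewhere.

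\section{Preliminaries}

\subsection{Setup}\label{sec:setup}

Let $\|\cdot\|$ be the Euclidean norm, let $\WW \subset \RR^{d}$ be a compact convex set with more than one point, and put $\CC := \{w+y : w \in \WW, \|y\| \leq 1\}$. A random observation $Z$ incurs the real-valued loss $L(v;Z)$, whose distribution function is $F_v$ and whose mean is $R(v)$. Throughout, $v \mapsto L(v;z)$ is convex and continuous on $\CC$, and for each $v \in \CC$ the loss is integrable and $F_v$ is continuous. (In \citep{hh}, $F_v$ is also required to be invertible and differentiable.)

The spectral density $\sigma:[0,1] \to [0,\infty)$ is non-decreasing and $\ls$-Lipschitz, with integral $1$. Writing $F_v^{-1}(p) := \inf\{x : F_v(x) \geq p\}$, the \emph{spectral risk} is
\begin{align*}
\Rs(v) := \int_{0}^{1} F_v^{-1}(p)\,\sigma(p) \dif p.
\end{align*}
An \emph{ancillary sample} consists of $M \geq 1$ further independent copies $Z_1',\ldots,Z_M'$ of $Z$. It defines $\Fhat_v(x) := M^{-1}\sum_{i=1}^{M} \mathbf{1}\{L(v;Z_i') \leq x\}$. The exactly and the empirically weighted losses are
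\begin{align*}
\rs(v;Z) := L(v;Z)\,\sigma\big(F_v(L(v;Z))\big), \qquad \rhat(v;Z) := L(v;Z)\,\sigma\big(\Fhat_v(L(v;Z))\big).
\end{align*}
Finally, $U$ is uniform on the unit sphere of $\RR^{d}$ and independent of the data, and $0 < \gamma < 1$ is the perturbation radius.

\subsection{Basic properties}\label{sec:basic}

The first lemma contains all that the main proof needs to know about spectral risks.

\begin{lem}\label{lem:rank}
For each $v \in \CC$,
\begin{align}\label{eqn:rank}
\E \rs(v;Z) = \Rs(v), \qquad \E|\rhat(v;Z) - \rs(v;Z)| \leq \frac{\ls}{2\sqrt{M}} \E|L(v;Z)|.
\end{align}
Moreover, both $\RM(v) := \E\rhat(v;Z)$ and $\Rs(v)$ are convex on $\CC$.
\end{lem}
\begin{proof}
The loss has the law of $F_v^{-1}(V)$ with $V$ uniform on $(0,1)$, and $F_v(F_v^{-1}(V)) = V$ by continuity. This gives the equality. For fixed $x$, the variable $M\Fhat_v(x)$ is binomial, so $\Fhat_v(x)$ has mean $F_v(x)$ and variance at most $1/(4M)$. Conditioning on $Z$ and using the Lipschitz property of $\sigma$ gives the inequality.

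Now put $Z_0' := Z$. The $M+1$ losses $L(v;Z_i')$ are almost surely distinct; sort them as $X_{(0)} < \cdots < X_{(M)}$. When $L(v;Z) = X_{(k)}$, we have $\rhat(v;Z) = \sigma(k/M)X_{(k)}$. Averaging over which of the $M+1$ exchangeable points plays the role of $Z$,
\begin{align}\label{eqn:sorted}
(M+1)\RM(v) = \E \sum_{k=0}^{M} \sigma(k/M) X_{(k)} = \E \max_{\tau} \sum_{k=0}^{M} \sigma(k/M) L(v;Z_{\tau(k)}').
\end{align}
The maximum is over permutations $\tau$, and sorting attains it because $\sigma$ is non-decreasing. As $\sigma \geq 0$, the right side is convex in $v$. By (\ref{eqn:rank}), $\RM \to \Rs$ pointwise as $M \to \infty$, so $\Rs$ is convex too.
\end{proof}

\noindent The second lemma takes the place of smoothing.

\begin{lem}[Reflection]\label{lem:reflect}
For every convex $f:\CC \to \RR$ and all $w,u \in \WW$,
\begin{align*}
\frac{d}{\gamma} \E\big[ f(w+\gamma U) \langle U, w-u \rangle \big] \geq \min_{\|y\|=\gamma} \big[ f(w+y) - f(u+y) \big].
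\end{align*}
\end{lem}
\begin{proof}
All points involved are interior to $\CC$, where $f$ is continuous. Call the minimum $m$. The case $w=u$ is trivial, so write $w-u = \ell e$ with $\ell > 0$ and $\|e\|=1$. Let $a := \langle U,e \rangle$, and let $U' := U - 2ae$ be the mirror image of $U$.

If $a>0$, the three points $u+\gamma U'$, $w+\gamma U'$, $w+\gamma U$ lie on a line in this order, at successive distances $\ell$ and $2\gamma a$. Secant slopes of a convex function are non-decreasing, so
\begin{align*}
\frac{f(w+\gamma U) - f(w+\gamma U')}{2\gamma a} \geq \frac{f(w+\gamma U') - f(u+\gamma U')}{\ell} \geq \frac{m}{\ell}.
\end{align*}
Hence
\begin{align}\label{eqn:pair}
\ell a f(w+\gamma U) - \ell a f(w+\gamma U') \geq 2\gamma m a^{2}.
\end{align}
Replacing $(U,a)$ by $(U',-a)$ leaves (\ref{eqn:pair}) unchanged, so it also holds for $a<0$, and it is trivial for $a=0$. Now take expectations. Since $(U',-a)$ has the same law as $(U,a)$, the left side has mean $2\E[f(w+\gamma U)\langle U,w-u\rangle]$. Since $\E a^{2} = 1/d$, the right side has mean $2\gamma m/d$.
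\end{proof}

\section{Guarantees in expectation}\label{sec:expectation}

We now recall the procedure of \citep[Alg.~1]{hh} and state its guarantee.

\paragraph{Learning algorithm}

Let $\Phi:\RR^{d} \to \RR$ be convex and differentiable, with Bregman divergence $\breg(u;w) := \Phi(u) - \Phi(w) - \langle \nabla\Phi(w), u-w \rangle$. Fix $w_0 \in \WW$ and a step size $\alpha > 0$. At each step $t = 0,\ldots,T-1$, draw a direction $U_t$, an observation $Z_t$ and an ancillary sample, independently of each other and of the past, and set
\begin{align}\label{eqn:update}
\Ghat_t := \frac{d}{\gamma}\,\rhat(w_t+\gamma U_t;Z_t)\,U_t, \qquad
w_{t+1} := \argmin_{w \in \WW} \left[ \langle \Ghat_t, w \rangle + \frac{1}{\alpha}\breg(w;w_t) \right].
\end{align}
The output is $\wbar := T^{-1}\sum_{t=1}^{T} w_t$.

\paragraph{Technical conditions}

Let $w^{\ast}$ minimize $\Rs$ over $\WW$. Assume that $\Phi$ is $\kappa$-strongly convex on $\CC$, and let $\Delta$ and $\Delta_{\Phi}$ be the suprema of $\|u-w\|$ and $\breg(u;w)$ over $u,w \in \WW$. Assume that
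\begin{align*}
s_1^{2} := \sup_{v \in \CC} \E \rs(v;Z)^{2}, \qquad s_2^{2} := \sup_{v \in \CC} \E L(v;Z)^{2}
\end{align*}
are finite. In \citep{hh}, $s_1^{2}$ is written as the largest total variance of $\rs(v;Z)U$, which is the same number because $\E U = 0$ and $\|U\|=1$. Let $\lR$ be any constant such that
\begin{align}\label{eqn:lambda}
\E|L(v;Z)| \leq \lR, \qquad |\Rs(w+y) - \Rs(w)| \leq \lR\|y\| \qquad (v \in \CC,\ w \in \WW,\ \|y\| \leq 1).
\end{align}
Such a constant always exists, so (\ref{eqn:lambda}) does not restrict the problem (see Remark \ref{rmk:printed}).

\begin{thm}[{Holland and Haress \citep[Thm.~4]{hh}}]\label{thm:main}
Put $S^{2} := s_1^{2} + (\ls s_2)^{2}$ and $c_T := (\gamma/d)\sqrt{2\Delta_{\Phi}/(\kappa T S^{2})}$. Take $\alpha = \kappa/(\lambda + 1/c_T)$, where $\lambda = \lR$ or, more generally, $0 \leq \lambda \leq d\lR/\gamma$. Then for all $T,M \geq 1$ and $0 < \gamma < 1$,
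\begin{align}\label{eqn:main}
\E\left[ \Rs(\wbar) - \Rs(w^{\ast}) \right] \leq 2\lR\gamma + \frac{d}{\gamma}\left[ \sqrt{\frac{2\Delta_{\Phi}S^{2}}{T\kappa}} + \frac{\lR\Delta_{\Phi}}{T\kappa} + \ls\lR\Delta\sqrt{\frac{\pi}{2M}} \right].
\end{align}
\end{thm}
\noindent The proof is in appendix \ref{app:main}. It gives the slightly better constant $1/2$ in place of $\sqrt{\pi/2}$.

\paragraph{Comparison with the original proof}

There are three savings. First, Lemma \ref{lem:reflect} compares $\Rs(w_t)$ with $\Rs(w^{\ast})$ at once. The smoothed risk is never defined, so its gradient formula, its smoothness constant, the descent lemma and the transfer between two minimizers all disappear. Second, the algorithm reads $\Fhat_v$ at a single point that is independent of the ancillary sample. A binomial variance therefore replaces the Dvoretzky--Kiefer--Wolfowitz inequality. The resulting error enters the proof once, through its first moment, whereas \citep{hh} needs both its first and second moments. Third, convexity of $\Rs$ comes from sorting finitely many numbers, with no appeal to conditional value-at-risk or to a mixture representation.

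\begin{rmk}[Corrections to the printed statement]\label{rmk:printed}
Theorem \ref{thm:main} departs from the wording of the arXiv version of \citep{hh} in three places. In each case the literal version has a counterexample, given in appendix \ref{app:examples}.
\begin{enumerate}
\item[(a)] There, $\lR$ is defined as $\sup_{\CC} R$, but the proof uses it as a Lipschitz constant of $\Rs$ (Steps 1 and 7) and as a bound on the mean size of the loss (Step 4). Condition (\ref{eqn:lambda}) records these two uses. For $w \in \WW$, $\|e\|=1$ and $0<r \leq 1$, convexity gives
\begin{align*}
\Rs(w) - \Rs(w-e) \leq \frac{\Rs(w+re) - \Rs(w)}{r} \leq \Rs(w+e) - \Rs(w).
\end{align*}
Since $|\Rs| \leq s_1$, the value $\lR = \max\{s_2,2s_1\}$ is always valid. For non-negative losses we have $0 \leq R \leq \Rs \leq \sigma(1)R$, so $\lR = \sup_{\CC}\Rs$ is valid. For such losses one may also keep $\lR = \sup_{\CC} R$ and multiply the first term of (\ref{eqn:main}) by $\sigma(1)$, as only that term uses the Lipschitz bound.
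\item[(b)] The printed $c_T$ has $\kappa$ in the numerator under the root, rather than the denominator. The two versions agree when $\kappa=1$. For the printed version and general $\kappa$, inequality (\ref{eqn:general}) below gives (\ref{eqn:main}) with the first square root multiplied by $(\kappa+\kappa^{-1})/2$.
\item[(c)] The definitions of $\rhat$ and $\Ghat_t$ in \citep{hh} call for the empirical distribution function at the query point $w_t+\gamma U_t$, while the pseudocode forms it at $w_t$. We follow the definitions.
\end{enumerate}
\end{rmk}

\section{A faster rate from the same argument}\label{sec:faster}

Lemma \ref{lem:rank} shows that $\rhat$ is exactly unbiased for the convex function $\RM$. We may thus apply Lemma \ref{lem:reflect} to $\RM$ instead of $\Rs$, and then the error due to estimating ranks is no longer multiplied by $d/\gamma$.

\begin{thm}\label{thm:fast}
Under the conditions of section \ref{sec:expectation}, take $\alpha = \gamma\sqrt{2\Delta_{\Phi}\kappa/T}\,/\,(d\sigma(1)s_2)$. Then
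\begin{align*}
\E\left[ \Rs(\wbar) - \Rs(w^{\ast}) \right] \leq 2\lR\gamma + \frac{d\sigma(1)s_2}{\gamma}\sqrt{\frac{2\Delta_{\Phi}}{T\kappa}} + \frac{2\ls\lR}{M+1}.
\end{align*}
\end{thm}

\paragraph{Sample complexity}

The procedure uses $T(M+1)$ observations. To reach accuracy $\epsilon$, take $\gamma$ of order $\epsilon$ and regard all problem constants other than $d$ as fixed. Theorem \ref{thm:main} asks for both $T$ and $M$ to be of order $d^{2}\epsilon^{-4}$, for a total of $\OO(d^{4}\epsilon^{-8})$. Theorem \ref{thm:fast} keeps this $T$ but only needs $M$ of order $\epsilon^{-1}$, for a total of $\OO(d^{2}\epsilon^{-5})$.

\section{Concluding remarks}

The bound in expectation of \citep{hh} follows from a binomial variance, a sorting argument, a comparison of two slopes and a telescoping sum. We have not revisited the confidence-boosting stage of that paper, which takes the bound in expectation as an input.

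The proof of Lemma \ref{lem:reflect} uses the uniform distribution only through its invariance under reflections and the value of $\E\langle U,e\rangle^{2}$. It may therefore shorten other analyses of convex derivative-free methods with rotation-invariant perturbations. We do not know whether the rate in Theorem \ref{thm:fast} is sharp for this procedure.

\appendix

\section{Detailed proofs}

\subsection{Proofs from section \ref{sec:expectation}}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $G_t := (d/\gamma)\,\rs(w_t+\gamma U_t;Z_t)\,U_t$. We bound $\langle G_t, w_t-w^{\ast} \rangle$ from below and from above for $t=1,\ldots,T$. To cover $t=T$, run (\ref{eqn:update}) for one extra step, which does not affect $\wbar$.

\paragraph{Step 1: lower bound by reflection}

Given $(w_t,U_t)$, the mean of $G_t$ is $(d/\gamma)\Rs(w_t+\gamma U_t)U_t$ by (\ref{eqn:rank}). Apply Lemma \ref{lem:reflect} to $f=\Rs$ conditionally on $w_t$, and then use (\ref{eqn:lambda}) at $w_t$ and at $w^{\ast}$. This gives
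\begin{align}\label{eqn:lower}
\E\langle G_t, w_t-w^{\ast} \rangle \geq \E\left[ \Rs(w_t) - \Rs(w^{\ast}) \right] - 2\lR\gamma.
\end{align}

\paragraph{Step 2: upper bound from the update}

Write $D_t := \breg(w^{\ast};w_t)$ and $\delta_t := \|w_{t+1}-w_t\|$. The first-order optimality condition in (\ref{eqn:update}), the definition of $\breg$, and strong convexity give, in turn,
\begin{align*}
\alpha\langle \Ghat_t, w_{t+1}-w^{\ast} \rangle
& \leq \langle \nabla\Phi(w_{t+1}) - \nabla\Phi(w_t), w^{\ast}-w_{t+1} \rangle\\
& = D_t - D_{t+1} - \breg(w_{t+1};w_t) \leq D_t - D_{t+1} - \frac{\kappa}{2}\delta_t^{2}.
\end{align*}
Since $\|G_t\|\delta_t - \kappa\delta_t^{2}/(2\alpha) \leq \alpha\|G_t\|^{2}/(2\kappa)$, it follows that
\begin{align}
\nonumber
\langle G_t, w_t-w^{\ast} \rangle
& = \langle \Ghat_t, w_{t+1}-w^{\ast} \rangle + \langle G_t, w_t-w_{t+1} \rangle + \langle G_t-\Ghat_t, w_{t+1}-w^{\ast} \rangle\\
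\label{eqn:upper}
& \leq \frac{D_t - D_{t+1}}{\alpha} + \frac{\alpha}{2\kappa}\|G_t\|^{2} + \Delta\|G_t-\Ghat_t\|.
\end{align}

\paragraph{Step 3: summation}

Conditioning on $(w_t,U_t)$, we have $\E\|G_t\|^{2} \leq (d s_1/\gamma)^{2}$ by the definition of $s_1$, and $\E\|G_t-\Ghat_t\| \leq d\ls\lR/(2\gamma\sqrt{M})$ by (\ref{eqn:rank}) and (\ref{eqn:lambda}). Combine (\ref{eqn:lower}) with (\ref{eqn:upper}) and average over $t=1,\ldots,T$. As $\Rs$ is convex and $D_1 - D_{T+1} \leq \Delta_{\Phi}$, we obtain for every $\alpha>0$
\begin{align}\label{eqn:general}
\E\left[ \Rs(\wbar) - \Rs(w^{\ast}) \right] \leq 2\lR\gamma + \frac{\Delta_{\Phi}}{\alpha T} + \frac{\alpha d^{2}s_1^{2}}{2\kappa\gamma^{2}} + \frac{d\ls\lR\Delta}{2\gamma\sqrt{M}}.
\end{align}
For the stated step size, $\alpha \leq \kappa c_T$. Together with $s_1 \leq S$, this bounds the two middle terms by
\begin{align*}
\frac{\lambda\Delta_{\Phi}}{T\kappa} + \frac{\Delta_{\Phi}}{T\kappa c_T} + \frac{c_T d^{2}S^{2}}{2\gamma^{2}}
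= \frac{\lambda\Delta_{\Phi}}{T\kappa} + \frac{d}{\gamma}\sqrt{\frac{2\Delta_{\Phi}S^{2}}{T\kappa}}.
\end{align*}
Now $\lambda \leq d\lR/\gamma$ and $1/2 \leq \sqrt{\pi/2}$ give (\ref{eqn:main}).
\end{proof}

\subsection{Proofs from section \ref{sec:faster}}

\begin{proof}[Proof of Theorem \ref{thm:fast}]
We first sharpen the comparison of $\RM$ with $\Rs$ to
\begin{align}\label{eqn:bias}
|\RM(v) - \Rs(v)| \leq \frac{\ls\lR}{M+1}, \qquad v \in \CC,
\end{align}
using the classical second-order expansion of an L-statistic, and then repeat the preceding proof.

\paragraph{Step 1: bias of the surrogate}

Put $N := M+1$, $F := F_v$ and $H(p) := \int_0^p \sigma$. Let $F_N$ be the empirical distribution function of the $N$ losses in (\ref{eqn:sorted}), and let
\begin{align*}
A := \sum_{k=0}^{M} X_{(k)} \int_{k/N}^{(k+1)/N} \sigma(p) \dif p.
\end{align*}
Because $k/M \in [k/N,(k+1)/N]$, the $k$th integral is within $\ls/(2N^{2})$ of $\sigma(k/M)/N$. By (\ref{eqn:sorted}), it follows that $|\E A - \RM(v)| \leq \ls\lR/(2N)$.

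Next, $\Rs(v)$ and $A$ are the means of the distribution functions $H \circ F$ and $H \circ F_N$. Therefore
\begin{align*}
\Rs(v) - A = \int_{\RR} \big[ H(F_N(x)) - H(F(x)) \big] \dif x.
\end{align*}
We have $\int F(1-F) \leq \int_{-\infty}^{0} F + \int_{0}^{\infty}(1-F) = \E|L(v;Z)| \leq \lR$. Fubini's theorem applies, since $H$ is Lipschitz and $\E|F_N-F| \leq 2F(1-F)$. Also $|H(q) - H(p) - \sigma(p)(q-p)| \leq \ls(q-p)^{2}/2$, while $F_N(x)$ has mean $F(x)$ and variance $F(x)(1-F(x))/N$. Hence
\begin{align*}
|\Rs(v) - \E A| \leq \frac{\ls}{2N}\int_{\RR} F(x)(1-F(x)) \dif x \leq \frac{\ls\lR}{2N}.
\end{align*}
Adding the two estimates proves (\ref{eqn:bias}).

\paragraph{Step 2: descent on the surrogate}

Lemma \ref{lem:reflect} with $f=\RM$, followed by (\ref{eqn:bias}) and (\ref{eqn:lambda}), gives
\begin{align*}
\E\langle \Ghat_t, w_t-w^{\ast} \rangle \geq \E\left[ \Rs(w_t) - \Rs(w^{\ast}) \right] - 2\lR\gamma - \frac{2\ls\lR}{M+1}.
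\end{align*}
Inequality (\ref{eqn:upper}) holds with any vector in place of $G_t$. Choosing $\Ghat_t$ removes its last term, and $\E\|\Ghat_t\|^{2} \leq (d\sigma(1)s_2/\gamma)^{2}$. Averaging over $t$ and substituting the value of $\alpha$ completes the proof.
\end{proof}

\section{Counterexamples to the literal statement}\label{app:examples}

These examples justify Remark \ref{rmk:printed} and play no part in the proofs above. In all three, $d=1$, $\WW=[0,1]$, $\CC=[-1,2]$, $\Phi(w)=\kappa w^{2}/2$ and $w^{\ast}=0$.

In (a) and (c) we take $\kappa=1$ and use the following observation. Let $g(w) := \E[\Ghat_t \mid w_t=w]$. Inequality (\ref{eqn:upper}) holds with $\Ghat_t$ in place of $G_t$ and any $u \in \WW$ in place of $w^{\ast}$. For fixed $\gamma$ and $M$, the step size is of order $T^{-1/2}$, so $T^{-1}\sum_{t=1}^{T}\E[g(w_t)(w_t-u)] \leq \OO(T^{-1/2})$. Consequently, if $g(w)(w-u) \geq c(w-u)^{2}$ on $\WW$ for some $c>0$, then $\wbar \to u$ in mean square as $T \to \infty$.

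\paragraph{(a) The constant $\lR$}

Let $L(w;Z) = Zh(w)$, where $h(w) = 1+\max\{w,-3w\}$ and $Z$ is log-normal with mean $1$. Then $\sup_{\CC}R = 4$. For $\sigma(p) = kp^{k-1}$ we have $\Rs = \rho h$, where $\rho$ is the expected maximum of $k$ independent copies of $Z$. Choose $k$ so that $\rho > 16$. Similarly $\RM = \rho_M h$ for some $\rho_M>0$, so on $\WW$
\begin{align*}
g(w) = \rho_M\,\frac{h(w+\gamma)-h(w-\gamma)}{2\gamma} = \rho_M \min\{2w/\gamma - 1, 1\}.
\end{align*}
Thus $\wbar \to \gamma/2$, and the expected excess risk tends to $\rho\gamma/2 > 8\gamma$. With $\lR=4$, the right side of (\ref{eqn:main}) tends to $8\gamma + \OO(M^{-1/2})$, which is smaller for large $M$.

\paragraph{(b) The position of $\kappa$}

Let $\sigma \equiv 1$, $w_0=1$ and $L(w;Z) = w+Z$, with $Z$ standard normal. As $\Delta_{\Phi}/\kappa = 1/2$, the right side of (\ref{eqn:main}) does not depend on $\kappa$. Fix $\gamma$ and $T$ so that it is less than $1$. The update is a projected gradient step with step size $\alpha/\kappa$, and for the printed $c_T$ this is at most $\kappa\gamma/(S\sqrt{T})$. As $\kappa \to 0$, all $T$ iterates tend to $w_0$, so the expected excess risk tends to $1$.

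\paragraph{(c) The point at which ranks are estimated}

Let $\sigma(p)=2p$ and $L(w;Z) = w-5+Z$, with $Z$ standard normal, so that $\lR=7$ satisfies (\ref{eqn:lambda}). Suppose the loss at $w_t+\gamma U_t$ is ranked using $\Fhat_{w_t}$. With $Z'$ an independent copy of $Z$, symmetry gives
\begin{align*}
g(w) = \frac{1}{\gamma}\sum_{s=\pm 1} s \E\big[ (w+s\gamma-5+Z)\,\mathbf{1}\{Z'-Z \leq s\gamma\} \big] = 1 + (w-5)\,\frac{\mathbf{P}\{|Z'-Z| \leq \gamma\}}{\gamma}.
\end{align*}
The last fraction tends to $1/\sqrt{\pi} > 1/2$ as $\gamma \to 0$, so $g \leq -1$ on $\WW$ for small $\gamma$. Then $\wbar \to 1$, and the expected excess risk tends to $1$. For fixed $\gamma < 1/14$, the right side of (\ref{eqn:main}) is less than $1$ once $M$ and $T$ are large.

\end{document}
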